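# Sharp Rejection Constants for Table-Mountain Hats in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hörmann showed that every univariate $T_c$-concave density, $-1<c\le0$, has a table-mountain hat whose rejection constant is at most a number $t_o$ depending only on $c$. We determine what becomes of this bound in dimension $d$. For positive differentiable densities, and hats formed by the tangent planes in the mode and along one level set, we find the exact worst-case constant for all $d$ and $-1/d<c\le0$. It equals $d+1$ for $c=-1/(d+1)$ and is asymptotic to $\sqrt{2\pi d}$ for log-concave densities. We then consider hats whose level sets are dilates of one body about the mode. For log-concave densities their optimal worst-case constant is asymptotic to $\sqrt{8\pi d}$. Table mountains of this kind attain it with the transformation $-x^{-1/(2d)}$, whereas with the logarithm their worst case is at least $d-1$. If the center of dilation may be chosen freely, the worst case is still at least $\sqrt d/16$.

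**AMS Subject Classification:** 65C10, 52A40.

**Key Words and Phrases:** Rejection method, T-concave distributions, multivariate distributions, lower bounds

## 1. Introduction

Let $T_0=\log$ and $T_c(x)=-x^c$ for $c<0$. A density $f$ is $T_c$-concave if $T_c(f)$ is concave. A hat is a function $H\ge f$. Its rejection constant $\alpha(H)=\int H/\int f$ is the expected number of iterations of the rejection method. Hörmann [6], extending a construction in Devroye [3, chapter VII.2.6], builds a univariate hat from the tangents of $T_c(f)$ in the mode and in two further points. For positive $f$ the best two points lie on the same level of $f$, and then $\alpha\le t_o$. Here $t_o=e/(e-1)$ for $c=0$ and $t_o=2$ for $c=-1/2$. He also observes that the largest admissible $c$ gives the best hat.

Multivariate versions of the method use many tangent planes (see [9] and [7]). Hats with ellipsoidal level sets have been studied in convex geometry [10], but they are exponentially bad already for the uniform distribution on a cube. The best general bound for a table mountain that we know of comes from the ratio of uniforms method [12]. For $c\ge-1/(d+1)$ the ratio of uniforms region, with the mode moved to the origin, is convex. By an inequality of Rogers and Shephard [11], the cylinder over its projection then gives $\alpha\le d+1$.

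In this paper we show that the true order is $\sqrt d$ when $cd\in(-1,0]$ is fixed, and we find sharp constants. There are two natural forms of a table mountain in $\mathbb R^d$. A *tangent hat* uses all tangent planes along one level set of $f$. A *conical hat* is, after transformation, a truncated cone with its apex above the mode, so it can be sampled with one uniform point from a fixed convex body. For conical hats the univariate rule for choosing the transformation fails. The asymptotically best exponent lies halfway between $c$ and the integrability limit $-1/d$.

Two ingredients have earlier sources. Bounding the volumes of level sets by a tangent, through the Brunn–Minkowski inequality, is familiar from work on log-concave functions (compare [1]). Lemma 2 is a convex-order form of the comparison behind the sharp bounds on information content in [5] and [4], and its proof is the cut criterion of [8].

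Section 2 treats tangent hats, and Section 3 constructs the conical hats. Section 4 gives the example that shows their optimality and settles the choice of the transformation. Section 5 removes the restriction on the center.

## 2. Tangents along a level set

Throughout, $-1/d<c\le0$ and $a=-cd\in[0,1)$. The function $f$ is bounded, upper semicontinuous and $T_c$-concave on $\mathbb R^d$, with $0<\int f<\infty$. Rejection constants do not change under translation or under multiplication of $f$ and $H$ by a constant. So we take the mode to be $0$ and $f(0)=1$. Define

$$\rho_a(w)=1+\frac{e^{aw}-1}{a},\qquad \rho_0(w)=1+w,\qquad \tau(s)=d\,(\rho_a(s/d)-1).$$

Put $V=-\log f$ and $u=\tau(V)$. Then $u$ is a decreasing affine function of $T_c(f)$, so it is convex, with minimum $u(0)=0$. By the Brunn–Minkowski inequality,

$$r(y)=|\{u\le y\}|^{1/d}$$

is concave and nondecreasing on $[0,\infty)$, where $|\cdot|$ denotes volume. It is positive for $y>0$. Let $Y$ be $\tau$ applied to a standard exponential variate. Then $EY^d<\infty$ and

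$$\int f=\int_0^\infty|\{V\le s\}|\,e^{-s}ds=E\,r(Y)^d. \tag{1}$$

We will need the integral $B_a=\int_{-\infty}^{\infty}\rho_a(s/d)_+^d\,e^{-s}ds$. We have $B_0=d!\,e^d/d^d$. For $a>0$ put $\nu=d(1-a)/a$. Taking $(1-a)e^{-as/d}$ as the new variable gives

$$B_a=d\,\frac{(d+\nu)^{d+\nu}}{d^d\nu^\nu}\,\frac{\Gamma(d)\Gamma(\nu)}{\Gamma(d+\nu)} .$$

The remainder in Stirling's formula for $\log\Gamma(x)$ is decreasing and lies between $0$ and $1/(12x)$. Hence, with $\nu=\infty$ for $a=0$,

$$1\le B_a\Big/\sqrt{\frac{2\pi d}{1-a}}\le\exp\Big(\frac1{12d}+\frac1{12\nu}\Big). \tag{2}$$

The following lemma is used for the asymptotic lower bounds.

**Lemma 1:** Fix $b\in[0,1)$. Let $t=d^{2/3}$, $w=(s-t)/d$ and $R(s)=1+\kappa_d(\rho_b(w)-1)$, where $\kappa_d\ge0$ is such that $R>0$ on $(0,\infty)$. Then

$$\liminf_{d\to\infty}\frac1{\sqrt d}\int_0^\infty R(s)^de^{t-s}ds\ge\sqrt{\frac{2\pi}{1-b}},$$

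and for fixed $a\in[0,b)$

$$\liminf_{d\to\infty}\frac1{\sqrt d}\int_1^\infty\frac{\rho_a(w)^{d-2}\rho_a'(w)}{R(s)^d}\,ds\ge\sqrt{\frac{2\pi}{b-a}} .$$

**Proof:** Write $\kappa_d=1+k_d/\sqrt d$ and $s=t+x\sqrt d$. The ranges of $x$ exhaust the real line. Passing to a subsequence, we may assume $k_d\to k\in[-\infty,\infty]$. For finite $k$, Taylor's formula gives

$$R(s)^de^{t-s}\to\exp\big(kx-(1-b)x^2/2\big). \tag{3}$$

The same formula applies to $\rho_a(w)^de^{t-s}$, with $k=0$ and $a$ in place of $b$. So the second integrand tends to $\exp(-kx-(b-a)x^2/2)$. The integrals of both limits are smallest for $k=0$, and Fatou's lemma gives the claims.

For infinite $k$, note that $R(s)$ increases with $\kappa_d$ if $x>0$ and decreases if $x<0$. So on one half-line each integrand eventually exceeds the integrand belonging to any fixed finite $k'$ of the same sign as $k$. The limiting integral over that half-line tends to infinity with $|k'|$. Both lower limits are therefore infinite. □

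Now let $f$ be positive and differentiable. For $y>0$ put

$$u_y(x)=\max\Big(0,\ \sup_{u(p)=y}\big(y+\nabla u(p)\cdot(x-p)\big)\Big).$$

The *tangent hat* of level $y$ is $H_y=\exp(-\tau^{-1}(u_y))$. For $d=1$ this is the hat of [6] with both outer points of contact on one level.

A differentiable convex function is continuously differentiable, and the radial derivative of $u$ is positive where $u>0$. By the implicit function theorem in polar coordinates, $r$ is continuously differentiable on $(0,\infty)$. We write $L_y$ for its tangent line in $y$.

**Theorem 1:** Put

$$N(y)=\min_{0\le\lambda\le1}E\Big(1-\lambda+\lambda\frac Yy\Big)^d,\qquad D(y)=E\min\Big(1,\frac Yy\Big)^d,\qquad A(d,c)=\sup_{y>0}\frac{N(y)}{D(y)} .$$

a) For every positive differentiable $T_c$-concave $f$ there is a level $y>0$ with

$$E\big[L_y(Y)^{d-1}(Y-y)\big]=0, \tag{$*$}$$

and for this level $\alpha(H_y)\le A(d,c)$. No smaller constant is valid for all such $f$, however the level is chosen.

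b) $A(1,c)=t_o$, $A(d,-1/(d+1))=d+1$, and always $A(d,c)\le B_a$.

c) For fixed $a$ and $d\to\infty$ we have $A(d,-a/d)\sim\sqrt{2\pi d/(1-a)}$.

**Proof:** a) The function $r_y(z)=|\{u_y\le z\}|^{1/d}$ is concave, and $r_y\ge r$. A convex body is the intersection of its supporting half-spaces, so $\{u_y\le y\}=\{u\le y\}$ and $r_y(y)=r(y)$. A supporting line of $r_y$ in $y$ therefore also supports $r$ in $y$, and must be $L_y$. As in (1),

$$\int H_y=E\,r_y(Y)^d\le E\,L_y(Y)^d .$$

Each $L_y$ is a positive multiple of a line $1-\lambda+\lambda z$ with $0\le\lambda\le1$. So the continuous function $y\mapsto E[L_y(Y)^{d-1}Y]/E[L_y(Y)^{d-1}]$ takes its values in a compact subinterval of $(0,\infty)$. It has a fixed point, which solves $(*)$.

For a solution write $L_y(z)=r(y)(1-\lambda+\lambda z/y)$, where $0\le\lambda\le1$. Condition $(*)$ says that $\lambda$ is a stationary point of the convex function minimized in $N(y)$. Thus $EL_y(Y)^d=r(y)^dN(y)$. Concavity and monotonicity give $r(z)\ge r(y)\min(1,z/y)$, so $\int f\ge r(y)^dD(y)$. This proves the bound.

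For sharpness fix $y$ and let

$$g_\varepsilon(z)=2^\varepsilon\big(1+(y/z)^{1/\varepsilon}\big)^{-\varepsilon}+\varepsilon\sqrt z .$$

The first term is a power mean of $1$ and $z/y$ with negative exponent. So $g_\varepsilon$ is concave and increasing, is at least $\min(1,z/y)$, and tends to this function as $\varepsilon\to0$. The function $u(x)=g_\varepsilon^{-1}(\|x\|_2)$ is finite, convex and differentiable. The level sets of any of its tangent hats are balls, with radii given by a tangent $L$ of $g_\varepsilon$. Such a line is increasing, with $L(0)\ge0$ and $L(y)\ge1$, so $EL(Y)^d\ge N(y)$. Every tangent hat thus has $\alpha\ge N(y)/Eg_\varepsilon(Y)^d$, and this tends to $N(y)/D(y)$.

b) For $d=1$ we have $N/D=\min(y,EY)/E\min(y,Y)$, which is largest at $y=EY=1/(1+c)$. Its value there is $1/(1-(1+c)^{-1-1/c})$, or $e/(e-1)$ for $c=0$. This is the $t_o$ of [6, Table 2].

For $c=-1/(d+1)$ substitute $v=e^{-s/(d+1)}$, so that $\tau=(d+1)(1-v)/v$. For nonnegative $g$,

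$$E\,g(Y)^d=(d+1)\int_0^1(v\,g(\tau))^d\,dv .$$

Let $v_0$ correspond to $y$. The graph of $v\min(1,\tau/y)$ is a triangle of height $v_0$ over $[0,1]$, so $D=v_0^d$. The functions $v(1-\lambda+\lambda\tau/y)$ are affine in $v$ and equal $v_0$ at $v_0$. For $\lambda=1-v_0$ the function is constant, so $N\le(d+1)v_0^d$. For $v_0=1/2$ equality holds by Jensen's inequality.

For general $c$ write $y=\tau(t)$, so that $D(y)\ge e^{-t}$. As long as $\rho_a(-t/d)\ge0$, the function $\rho_a((s-t)/d)$ has the form $1-\lambda+\lambda\tau(s)/y$ with $0\le\lambda\le1$. It gives $N(y)\le e^{-t}B_a$. At the largest such $t$ this choice is $\lambda=1$. For larger $t$ we keep $\lambda=1$, and the resulting quotient $EY^d/E\min(y,Y)^d$ decreases in $y$. Hence $A\le B_a$.

c) The upper bound follows from b) and (2). For the lower bound take $t=d^{2/3}$ and $y=\tau(t)$. For $0\le s\le t$ we have $\tau(s)/\tau(t)\le s/t\le e^{(s-t)/t}$, which gives $D(y)\le e^{-t}/(1-t/d)$. The first part of Lemma 1, with $b=a$, gives $N(y)\ge(1-o(1))\,e^{-t}\sqrt{2\pi d/(1-a)}$. □

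**Remark:** For $d=1$ the weight in $(*)$ disappears. The level no longer depends on $f$, and $(*)$ becomes the condition of [6, Theorem 1].

**Remark:** The growth in $d$ is caused by the use of a single level. For $c=0$ the function $g(z)=r(z)^de^{-z}$ is log-concave, and $L_y(z)^de^{-z}$ lies below its exponential tangent in $y$. So the minimum of several tangent hats is at least as good as the univariate hat for $g$ with the same points of contact.

## 3. Conical hats

The level sets of a tangent hat change their shape with the level, which makes sampling difficult. We call a hat *homothetic* with center $x_0$ if $H(x)=\varphi(\|x-x_0\|)$. Here $\varphi$ is nonincreasing with $\varphi(\infty)=0$, and $\|\cdot\|:\mathbb R^d\to[0,\infty]$ is measurable and positively homogeneous. Put

$$W=\{x:\|x\|\le1\},\qquad R(s)=\sup\{\varrho:\varphi(\varrho)\ge e^{-s}\}.$$

For an integrable hat, $|W|$ and $R(s)$, $s>0$, are positive and finite, and

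$$\|x-x_0\|\le R(V(x))\ \text{ where } f(x)>0,\qquad \int H\ge|W|\int_0^\infty R(s)^de^{-s}ds . \tag{4}$$

The second relation is an equality if $H\le1$.

A *conical $T_{c'}$-hat* is a hat with

$$T_{c'}(H(x))=\min\big(T_{c'}(1),\ h_0-\|x\|\big),$$

where $h_0$ is a constant and $W$ is a convex body. Its center is the mode. With $b=-c'd$, its function $R$ is nonnegative on $[0,\infty)$ and is an increasing affine function of $\rho_b(s/d)$. Every function of this form can occur, up to a scale factor that is absorbed in $W$.

To place the cone we use two random variables. Let $S$ have density proportional to $r(\tau(s))^de^{-s}$ on $s\ge0$, and let $G$ have density $\rho_a(s/d)_+^de^{-s}/B_a$. Put

$$t=ES-EG .$$

For $c=0$ this is the mean of $V$ under the distribution given by $f$.

**Lemma 2:** The left endpoint $s_0$ of the support of $t+G$ is at most $0$. For every nonnegative convex function $k$ on $[s_0,\infty)$ we have $Ek(S)\le Ek(t+G)$.

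**Proof:** Let $g$ and $\tilde g$ be the densities of $S$ and $t+G$. They have the same mean. As functions of $\tau(s)$, $(e^sg)^{1/d}$ is concave for $s\ge0$, and $(e^s\tilde g)^{1/d}$ is affine for $s\ge s_0$ and vanishes at $s_0$.

Suppose $s_0>0$. Then $g>\tilde g$ on some interval $(0,s_2)$ and $g\le\tilde g$ to its right, while both vanish for $s<0$. This gives $\int(s-s_2)(g-\tilde g)<0$, which contradicts the equality of the means. So $s_0\le0$, and $\{g>\tilde g\}$ is an interval.

If this interval has length zero, the two distributions coincide. Otherwise it has endpoints $s_1<s_2$. Here $s_2$ is finite, since else $\int(s-s_1)(g-\tilde g)>0$. Let $\ell$ be the line that agrees with $k$ at $s_1$ and $s_2$. Then $(k-\ell)(g-\tilde g)\le0$ on $[s_0,\infty)$, and $\int\ell\,(g-\tilde g)=0$. □

**Theorem 2:** Let $0\le a<b<1$, $c=-a/d$, $c'=-b/d$ and $\delta=b-a$. Every $T_c$-concave $f$ has a conical $T_{c'}$-hat with

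$$\alpha\le\frac{B_b}{B_a}\left(\sqrt{\frac{\pi d}{2\delta}}+\int_0^\infty\rho_{1-\delta}(s/d)^de^{-s}ds\right). \tag{5}$$

For fixed $a,b$ and $d\to\infty$ the right side is asymptotic to

$$\sqrt{\frac{2\pi d\,(1-a)}{(b-a)(1-b)}} . \tag{6}$$

If $b=(1+a)/2$ and $c\ge-1/(d+1)$, the right side is at most $15\sqrt{d/(1-a)}$ for every $d$.

**Proof:** Write $w=(s-t)/d$ and $K_s=\{V\le s\}$. We take

$$R(s)=\rho_b(w),\qquad W=\text{closure of }\bigcup_{s\ge0}K_s/R(s). \tag{7}$$

Since $\rho_b(w)>\rho_a(w)$ for $w\ne0$, the function $R$ is positive on $[s_0,\infty)$. By Lemma 2 this interval contains $[0,\infty)$.

The set $W$ is convex. To see this, let $x_i\in K_{s_i}$ for $i=1,2$. Any convex combination of the points $x_i/R(s_i)$ can be written as $x/\varrho$, where

$$x=\mu x_1+(1-\mu)x_2,\qquad \varrho=\mu R(s_1)+(1-\mu)R(s_2),\qquad 0\le\mu\le1 .$$

As $f$ is also $T_{c'}$-concave, $R(V)$ is convex. So $R(V(x))\le\varrho$, and $\varrho=R(s)$ for some $s\ge V(x)$. Hence $x/\varrho\in W$.

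Next we bound the volume of $W$. Let $\varrho_\theta(s)$ be the radial function of $K_s$ in direction $\theta$. It is nondecreasing in $s$, so

$$\sup_{s\ge0}\frac{\varrho_\theta(s)^d}{R(s)^d}\le\int_0^\infty\varrho_\theta(s)^d\,\big(-R^{-d}\big)'(s)\,ds .$$

Integration over $\theta$ gives $|W|\le Ek(S)\int f$, where

$$k(s)=e^s\big(-R^{-d}\big)'(s)=e^{s}e^{bw}\rho_b(w)^{-d-1}.$$

Since $\log\rho_b$ is concave, $k$ is convex on $[s_0,\infty)$. Lemma 2 yields

$$Ek(S)\le\frac{e^tJ}{B_a},\qquad J=d\int_{\rho_a>0}\Big(\frac{\rho_a}{\rho_b}\Big)^d\,\frac{\rho_b'}{\rho_b}\,dw .$$

The inclusions $K_s\subset R(s)W$ show that the function with level sets $R(s)W$, $s\ge0$, is a hat. Its integral is $|W|\int_0^\infty R^de^{-s}ds\le|W|e^{-t}B_b$. Therefore $\alpha\le B_bJ/B_a$.

To bound $J$, regard $\eta=\rho_a(w)$ as a function of $\rho=\rho_b(w)=e^z$. Then

$$J=d\int(\eta_+/\rho)^d\,dz,\qquad \eta(1)=1,\qquad \eta'(\rho)=(1+b(\rho-1))^{-\delta/b}.$$

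For $\rho\le1$ we have $\eta'\ge1+\delta(1-\rho)$, and hence

$$\frac\eta\rho\le1-\frac{\delta(1-\rho)^2}{2\rho}\le e^{-\delta z^2/2}.$$

For $\rho\ge1$ the inequality $\rho^b\le1+b(\rho-1)$ gives $\eta'\le\rho^{-\delta}$, and hence $\eta/\rho\le\rho_{1-\delta}(z)e^{-z}$. These two bounds give the two terms in (5). In particular $|W|$ is finite, so $W$ is a convex body.

By (3) and Fatou's lemma, each half-line contributes at least $(1-o(1))\sqrt{\pi d/(2\delta)}$ to $B_{1-\delta}$. By (2), each contribution is then asymptotic to this value. This proves (6).

Finally let $b=(1+a)/2$. Then $1-\delta=b$, and the right side of (5) is at most $\frac32B_b^2/B_a$. If $a\le d/(d+1)$, then $d(1-b)/b\ge1/3$. So (2) bounds this expression by $\frac32e^{2/3}\sqrt{8\pi d/(1-a)}$, which is less than $15\sqrt{d/(1-a)}$. □

The proof leads to the following generator.

**Algorithm CTDR:**

1: (Set-up) Move the mode to $0$ and scale $f$ so that $f(0)=1$. Set $b\leftarrow(1+a)/2$ and $t\leftarrow ES-EG$. Define $R$ and $W$ by (7).

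2: Generate $Q$ with density proportional to $R(s)^de^{-s}$ on $s\ge0$.

2.1: Generate $Z$ uniformly on $W$ and set $X\leftarrow R(Q)Z$.

2.2: If $f(X)\ge e^{-Q}$ return $X$, else go to 2.

The pair $(X,e^{-Q})$ is uniform below the hat, so the algorithm is exact. The density in step 2 is univariate and log-concave, and can be sampled by the method of [6].

**Remark:** Theorem 2 bounds the number of iterations. It makes no claim about the cost of the set-up or of sampling from $W$. A simpler body containing $W$ may be used instead, which multiplies $\alpha$ by the ratio of the volumes. In low dimensions the bound $d+1$ of Section 1, where it applies, can be smaller than (5).

## 4. The choice of the transformation

Expression (6) is smallest for $b=(1+a)/2$ and tends to infinity as $b$ approaches $a$. We now show that it describes the true worst case, and that no other profile $\varphi$ is asymptotically better.

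**Theorem 3:** a) Fix $a\in[0,1)$. For all large $d$ there is a $T_{-a/d}$-concave density with a unique mode such that every homothetic hat centered at the mode has

$$\alpha\ge(1-o(1))\sqrt{8\pi d/(1-a)} .$$

b) For the same densities and fixed $b\in(a,1)$, every conical $T_{-b/d}$-hat has $\alpha$ at least $1-o(1)$ times (6).

c) Let $d\ge2$, $-1/d<c\le0$ and $\varepsilon>0$. There is a $T_c$-concave density with a unique mode for which every conical $T_c$-hat has $\alpha\ge d-1-\varepsilon$.

**Proof:** Write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$. For $p,M>0$ let $u(x)=x_1$ on the convex set

$$\{x:\ x_1\ge0,\ \|x'\|_2\le x_1+\min(p,Mx_1)\},$$

and $u=\infty$ elsewhere. The corresponding $f$ is $T_c$-concave, and $0$ is its only mode. Let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$. Then $|\{u\le y\}|\le\omega(y+p)^d/d$, so

$$\int f\le\frac\omega d\int_0^\infty(\tau+p)^de^{-s}ds .$$

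Consider the surface $\|x'\|_2=x_1+p$, $x_1\ge0$. Distinct points of it lie on distinct rays from $0$. The segments joining $0$ to its part with $x_1\le y$ fill a truncated cone with the cone over its end face at $x_1=y$ removed. Their volume is

$$\frac\omega d\big((y+p)^d-p^d-y(y+p)^{d-1}\big)=\frac\omega d\big(p(y+p)^{d-1}-p^d\big).$$

The part of the surface with $x_1\ge p/M$ belongs to the support of $f$. Take a homothetic hat with center $0$. By (4), $W$ contains the segment to any such point, scaled by $1/R(s)$, where $\tau(s)=x_1$. Define $s_1$ by $\tau(s_1)=p/M$. Differentiating the last volume with respect to $y$, we get

$$|W|\ge\frac\omega d\,(d-1)\int_{s_1}^\infty p\,(\tau+p)^{d-2}\tau'R^{-d}\,ds .$$

Together with (4) this gives

$$\alpha\ge(d-1)\int_{s_1}^\infty\frac{p\,(\tau+p)^{d-2}\tau'}{R^d}\,ds\ \cdot\ \frac{\int_0^\infty R^de^{-s}ds}{\int_0^\infty(\tau+p)^de^{-s}ds}. \tag{8}$$

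The right side does not change if $R$ is multiplied by a constant.

For a) and b) put $t=d^{2/3}$, $w=(s-t)/d$, $\Lambda=de^{at/d}$ and $p=M=\Lambda\rho_a(-t/d)$. Then $\tau+p=\Lambda\rho_a(w)$, $p/\Lambda\to1$ and $s_1\le1$. So (8) implies

$$\alpha\ge\frac{1-o(1)}{B_a}\int_1^\infty\frac{\rho_a(w)^{d-2}\rho_a'(w)}{R^d}\,ds\int_0^\infty R^de^{t-s}ds .$$

By the Cauchy–Schwarz inequality, the product of the two integrals is at least

$$\Big(\int_1^\infty\big(\rho_a(w)^{d-2}\rho_a'(w)\,e^{t-s}\big)^{1/2}ds\Big)^2 .$$

With $s=t+x\sqrt d$, this integrand tends to $e^{-(1-a)x^2/4}$ by (3). Fatou's lemma bounds the square from below by $(1-o(1))4\pi d/(1-a)$. Together with (2) this proves a).

For a conical $T_{-b/d}$-hat we scale $R$ so that $R(t)=1$. It then has the form required in Lemma 1. The two bounds of that lemma and (2) prove b).

For c) we may take $R=\tau+p'$ with $p'\ge0$. Put $v=p/(\tau+p)$ and $\xi=p'/p-1\ge-1$, so that $R=(\tau+p)(1+\xi v)$. With $v_1=M/(M+1)$, inequality (8) reads

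$$\alpha\ge(d-1)\int_0^{v_1}(1+\xi v)^{-d}\,dv\ \cdot\ \tilde E(1+\xi v)^d .$$

Here $\tilde E$ refers to the density proportional to $(\tau+p)^de^{-s}$ on $s\ge0$. The mean

$$\tilde Ev=\frac{p\,E(Y+p)^{d-1}}{E(Y+p)^d}$$

is continuous in $p$. It tends to $0$ as $p\to0$ and to $1$ as $p\to\infty$. Choose $p$ with $\tilde Ev=v_1/2$. Jensen's inequality, applied to both factors, gives for every $\xi$

$$\alpha\ge(d-1)\,v_1\,(1+\xi v_1/2)^{-d}(1+\xi v_1/2)^d=(d-1)v_1 .$$

It remains to take $M$ large. □

For fixed $cd$, the asymptotically best exponent for a conical hat is therefore

$$c'=\frac12\Big(c-\frac1d\Big).$$

For log-concave densities this is the transformation $-x^{-1/(2d)}$. At $d=1$ the formula gives $-1/\sqrt x$, which is preferred in [6] for its simplicity and wider range of application.

## 5. Hats with an arbitrary center

The example of Section 4 uses the fact that the center is the mode. The order $\sqrt d$ does not depend on this. To show it we take the product of $d$ truncated exponential densities, each of which is the extremal case for $t_o=e/(e-1)$ in [6].

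**Theorem 4:** Let $f(x)=\exp(-x_1-\dots-x_d)$ on the cube $C=[0,1]^d$ and $f=0$ elsewhere. Every homothetic hat for $f$, with any center, has $\alpha\ge\sqrt d/16$.

**Proof:** Let $x_0$ be the center, and let $P$ and $E$ refer to the distribution given by $f$. Put

$$\lambda=e^{-2/d},\qquad C'=x_0+\lambda(C-x_0),\qquad F=C\setminus C'.$$

The set $C'$ is a cube of side $\lambda$. Since $z/(e^z-1)\ge1/(e-1)$ on $(0,1]$, we have $(1-e^{-\lambda})/(1-e^{-1})\le\lambda^{1/(e-1)}$. Whatever $x_0$ is, it follows that

$$P(F)\ge1-\Big(\frac{1-e^{-\lambda}}{1-e^{-1}}\Big)^d\ge1-e^{-2/(e-1)}>0.68 .$$

If a ray from $x_0$ leaves $C$ at distance $\varrho$, it meets $F$ only at distances in $(\lambda\varrho,\varrho]$. So (4) and polar coordinates give

$$\int_FR(V(x))^{-d}dx\le\int_F\|x-x_0\|^{-d}dx\le\frac2d\int_{S^{d-1}}\|\theta\|^{-d}d\theta=2|W| .$$

With $I=\int_0^\infty R^de^{-s}ds$ we obtain

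$$\alpha\ge\tfrac12\,I\cdot E\big[1_F\,R(V)^{-d}e^V\big].$$

The variable $V=x_1+\dots+x_d$ has a log-concave density and variance $d\sigma^2$, where $\sigma^2=1-e/(e-1)^2>0.28^2$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (see [2]). Hence $E[R(V)^de^{-V}]\le I/(\sigma\sqrt d)$. By the Cauchy–Schwarz inequality,

$$P(F)^2\le E\big[1_F\,R(V)^{-d}e^V\big]\;E\big[R(V)^de^{-V}\big]\le\frac{2\alpha}{\sigma\sqrt d}.$$

The claim follows because $0.68^2\cdot0.28/2>1/16$. □

This density is log-concave, so the bound applies to every class considered here.

## 6. Conclusions

The bound $t_o$ has an exact counterpart in every dimension, and for fixed $cd$ it grows like $\sqrt d$. Table 1 collects the results for log-concave densities.

**Table 1**

| Class of hats | Worst case of the best $\alpha$ |
|---|---|
| tangent hats ($f$ positive and differentiable) | $A(d,0)\sim\sqrt{2\pi d}$ |
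| conical, logarithm | at least $d-1$ |
| conical, $T_{-b/d}$ with fixed $0<b<1$ | $\sim\sqrt{2\pi d/(b(1-b))}$ |
| homothetic, centered at the mode | $\sim\sqrt{8\pi d}$ |
| homothetic, any center | between $\sqrt d/16$ and $(1+o(1))\sqrt{8\pi d}$ |

Compared with tangent hats, the requirement that all level sets be dilates of one body about the mode costs asymptotically a factor of two. This holds provided the hat uses the exponent of Section 4 rather than the largest admissible one. We have not determined the best constant for a free center, nor whether the logarithm attains the order $\sqrt d$ when the apex of the cone may leave the mode.
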